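# Two Downloads per Quota: Sure Participation in Model Auctions at a Cost Independent of Horizon and Ensemble Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A service that buys ensemble members in repeated auctions must let each provider win often enough, and it pays for a download whenever it brings in a model. Randomized mechanisms meet such quotas in expectation. We ask how many more downloads it takes to meet them surely, with every winning probability unchanged. The answer is two per quota. Every fractional hosting schedule has an unbiased rounding that preserves, up to floor and ceiling, the size of each ensemble and the totals of any $m$ laminar quotas, with at most $2m$ extra downloads in expectation. The constant is optimal, and the bound depends on neither the horizon nor the number of models hosted at once. The key step is a Hobby–Rice theorem for closed curves in which the cuts come in pairs at equal heights. We also give a bound that holds in every outcome, a polynomial-time algorithm that loses a logarithmic factor, and a mechanism that is truthful in expectation over the whole horizon. The schedule must be known in advance, and we prove that this is necessary.**

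***Index Terms*—Dependent Rounding, Switching Cost, Participation Quota, Necklace Splitting, Auction.**

## I. Introduction

Zhang, Jiao, Zhu, Lin, and Zhang [1] study a cloud service that buys models in repeated auctions and hosts them as an ensemble. Bringing in a model incurs a download cost, and a provider who wins too rarely leaves the market. Their mechanism computes fractional winners and rounds each auction separately. The rounding is unbiased, because the payments rely on exact winning probabilities.

Their participation guarantee concerns a provider's *expected* number of wins. A provider, however, leaves because of the number it actually receives. The two can be far apart. Hosting one of two models forever, chosen by a coin, gives each provider half of the auctions in expectation with a single download. It also shuts one provider out every time. This suggests a question: *how many extra downloads does it take to meet the quotas surely, keeping all winning probabilities?*

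One difficulty is that a rounding must control three things together: the ensemble size in each slot, the total of each provider, and the changes between slots. Known schemes control the first two [2]–[5], or the first and third [6], [7].

Another difficulty is that many models are hosted at once. Measure-splitting theorems [8]–[10] let one balance totals by alternating between whole schedules. But each alternation may replace the entire ensemble, so the cost grows with the ensemble size. Section VII gives a fuller comparison.

We resolve both difficulties. Consider $m$ quotas and download costs of at most $\bar u$.

- There is an unbiased rounding that preserves all ensemble sizes and quotas at an expected extra cost of at most $2m\bar u$. Another adds at most $8(m+1)\bar u$ in every outcome (Theorem 1).
- A polynomial-time algorithm loses only a logarithmic factor (Theorem 2).
- The social cost problem has additive integrality gap at most $2m\bar u$, and a truthful-in-expectation mechanism attains this bound (Theorem 3).
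- The constant 2 cannot be lowered (Theorem 4).

For a fixed ensemble size and one quota for each of $N$ providers, the worst-case price is exactly $2N-2$ downloads, as a supremum over instances.

## II. Model and Problem Formulation

### A. System Modeling

**Schedules:** There are $N$ providers and $T$ slots. A *cell* is a pair $(n,t)$. The cells of a provider form a *row*, and those of a slot form a *column*. A schedule is a matrix $y\in[0,1]^{N\times T}$, with $y_n^0=0$. In an integral schedule, $y_n^t=1$ means that model $n$ is bought and hosted in slot $t$. Thus every purchased model is hosted; Section VI-B shows why this is assumed. For a set $G$ of cells, $y(G)$ is the sum of $y$ over $G$.

**Costs:** Model $n$ has price $c_n^t\in[0,\bar c]$, hosting cost $v_n^t\ge0$, and download cost $u_n^t\in[0,\bar u]$. The service can also host its own model at cost $e^t\ge0$. Define

$$D(y)=\sum_{n,t}u_n^t\,[y_n^t-y_n^{t-1}]^+,\qquad S(y)=\sum_{n,t}[y_n^t-y_n^{t-1}]^+ .$$

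The model-update indicators of [1] can be absorbed into $u$ and $v$. As in the hosting step of [1], the nonlinear inference loss is left to the ensemble learner that runs afterwards.

**Quotas:** We are given a family $\mathcal G$ of $m\ge1$ sets of cells. It is *laminar*, meaning that any two members are nested or disjoint. The participation constraints of [1] correspond to the $N$ rows. Other choices express quotas per billing period, or quotas for a firm with several models.

**Definition 1 (Faithful Rounding).** *A random matrix $Y\in\{0,1\}^{N\times T}$ is a faithful rounding of $y$ if $E[Y]=y$ and, surely,*

$$\lfloor y(G)\rfloor\le Y(G)\le\lceil y(G)\rceil\quad\text{for every }G\in\mathcal G\text{ and every column }G.$$

### B. Problem Formulation and Algorithmic Challenges

**Social Cost Minimization:** Let the minimum ensemble size $W$, the budgets $Q^t$, and the quotas $q_G$ be integers. The problem is

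$$\begin{aligned}
\mathbb P:\ \min\ &\textstyle\sum_{n,t}(c_n^t+v_n^t)y_n^t+\sum_te^tz^t+D(y)\\
\text{s.t. }&\textstyle W-z^t\le\sum_ny_n^t\le Q^t,\ \forall t,\\
&y(G)\ge q_G,\ \forall G\in\mathcal G,\\
&y_n^t,z^t\in\{0,1\}.
\end{aligned}$$

We assume that the relaxation to $[0,1]$ is feasible, and write $V(c)$ for its value.

**Algorithmic Challenges:** To correct one provider's total, we must change its status at some moment. Another provider must then change in the opposite direction at the same moment. The available partners come and go over time, so they cannot be paired once and for all.

**Algorithms Roadmap:** Algorithm 1 solves this pairing problem for one binary digit of the schedule, and Algorithm 2 applies it to every digit. Algorithm 3 is an efficient substitute for Algorithm 1. Algorithm 4 is the auction. We use two published results.

**Fact 1** (Budish et al. [3]). *Let $\xi$ be a real vector on a finite set, and fix two laminar families on that set. There is a random integer vector $\Xi$ with $E[\Xi]=\xi$ such that surely $\lfloor\xi(A)\rfloor\le\Xi(A)\le\lceil\xi(A)\rceil$ for every singleton $A$ and every member $A$ of either family. For rational $\xi$, it can be sampled in polynomial time.*

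**Fact 2** (Hobby and Rice [8]). *For any $d$ integrable functions on an interval, some $\pm1$-valued step function with at most $d$ sign changes is orthogonal to all of them.*

## III. Rounding with Few Downloads

### A. Algorithm 1: Signing a Set of Cells

A *balanced signing* of a set $O$ of cells is a matrix $\sigma$ that is $\pm1$ on $O$, is zero elsewhere, and has $|\sigma(G)|\le1$ for every $G\in\mathcal G$ and every column $G$. A *flip* is a cell $(n,t)$ with $\sigma_n^{t-1}\sigma_n^t=-1$. Flips will be the only source of extra downloads in expectation. The following lemma lets us keep them few.

**Lemma 1 (Splitting at Equal Heights).** *Let $\gamma:[0,\ell]\to\mathbb R$ be continuous and piecewise linear, with slopes $\pm1$ and $\gamma(0)=\gamma(\ell)$. Let $f_1,\dots,f_r$ be integrable. There is a step function $s:[0,\ell]\to\{\pm1\}$ with at most $2r$ sign changes such that $\int sf_i=0$ for all $i$, and*

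$$\sum_{\theta:\,\gamma(\theta)=\tau}s(\theta)\gamma'(\theta)=0\quad\text{for all but finitely many }\tau. \tag{1}$$

*Proof.* See Appendix A. □

Condition (1) is a continuum of constraints, one for each height, so Fact 2 does not apply directly. The idea is to impose only $r$ moment conditions in its place. Fact 2 then gives at most $r$ upward and $r$ downward jumps of $s$. The heights of the two groups have the same first $r$ power sums, and Newton's identities force them to coincide.

To apply the lemma, view cell $(n,t)$ as the time interval $[t-1,t]$ in row $n$. A *run* of a set of cells is a maximal string of its cells that are consecutive in one row.

> **Algorithm 1: Signing Algorithm** (input: a set $O$)
> 1. Add cells in a dummy row so that every column has an even count.
> 2. Join the runs into one closed curve $\gamma$, whose height is time up to translation.
> 3. Apply Lemma 1 with one function for each quota.
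> 4. Average $s\gamma'$ over each cell and round to $\pm1$ by Fact 1.

**Lemma 2.** *Every set $O$ has a balanced signing with at most $2m$ flips. Moreover:*

*(a) If $\mathcal G$ partitions the cells and every column meets $O$ in an even number of cells, then $2m-2$ flips suffice.*

*(b) For any matrix $a$ with entries in $[-\bar u,\bar u]$, some balanced signing has at most $2m+2$ flips and $|\langle a,\sigma\rangle|\le4(m+1)\bar u$.*

*Proof.* See Appendix B, which also details the four steps. □

### B. Algorithm 2: Rounding One Digit at a Time

The outer loop is the digit-by-digit scheme of discrepancy theory [11], in the unbiased form used by Doerr et al. [4].

> **Algorithm 2: Rounding Algorithm** (input: $y$ and a precision $J$)
> 1. Round $2^Jy$ by Fact 1, using $\mathcal G$ and the columns. Divide by $2^J$ to get $y^{(J)}$.
> 2. For $j=J,\dots,1$:
>    - Find a balanced signing $\sigma$ of the cells where $2^jy^{(j)}$ is odd.
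>    - Set $y^{(j-1)}=y^{(j)}\pm2^{-j}\sigma$, choosing the sign by a fair coin.
> 3. Output $Y=y^{(0)}$.

A flip at digit $j$ costs at most $2^{-j}\bar u$ in expectation, so the costs of all digits form a geometric series.

### C. Download and Participation Analysis

**Theorem 1.** *Let $y\in[0,1]^{N\times T}$, and let $\mathcal G$ be a laminar family of $m$ sets.*

*(i) Some faithful rounding satisfies $E[D(Y)]\le D(y)+2m\bar u$.*

*(ii) If $\mathcal G$ partitions the cells and $y$ has integer column sums, then $2m$ can be replaced by $2m-2$.*

*(iii) Some faithful rounding surely satisfies $D(Y)\le D(y)+8(m+1)\bar u$.*

*Proof.* See Appendix C. □

A provider may also inspect its wins before the horizon ends. Nested quotas cover this case.

**Corollary 1.** *For every integer $H\ge1$, there is a rounding, faithful for the rows, such that surely $|\sum_{\tau\le t}(Y_n^\tau-y_n^\tau)|\le H+1$ for all $n,t$, and*

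$$E[D(Y)]\le D(y)+2\bar u\,(N+\|y\|_1/H).$$

*The order $\|y\|_1/H$ is necessary in the worst case.*

*Proof.* See Appendix C. □

## IV. Efficient Rounding and Payment Allocation

### A. Algorithm 3: Signing in Polynomial Time

Fact 2 is topological and does not supply an efficient algorithm. We replace it by the floating-coefficient method that Alon and Graur [12] use for necklaces. They bisect intervals. We bisect closed loops at two points of equal time, which keeps every column balanced.

Let $\beta$ be the number of pairs of consecutive cells in a row that differ in their membership in $\mathcal G$. For participation quotas, $\beta=0$.

A *segment* is a directed string of cells within a run, all belonging to the same members of $\mathcal G$. A *loop* is a cyclic sequence of disjoint segments, each starting at the time where the previous one ends. Give each cell the sign of its segment's direction. The signs of a loop then sum to zero in every column. Let $g(\Lambda)\in\mathbb Z^m$ list the signed counts of loop $\Lambda$ in the quota sets.

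> **Algorithm 3: Loop-Splitting Algorithm** (input: a set $O$)
> 1. Add the dummy row, decompose the runs into closed trails, and subdivide them into segments at the changes of membership. All resulting loops are *live*.
> 2. Choose coefficients $\lambda_\Lambda\in[-1,1]$ for the live loops at a vertex of the polytope $\sum_\Lambda\lambda_\Lambda g(\Lambda)=0$. The sum includes the frozen loops. Freeze each loop with $\lambda_\Lambda=\pm1$.
> 3. If some live loop has more than two segments, split one with the most segments into two live loops, and return to Step 2.
> 4. Realize each remaining coefficient by one cut through both segments, and round the cells by Fact 1.

### B. Algorithm 4: Allocating Payments

Each provider submits a bid $b_n\in[0,\bar c]^T$ for the whole horizon. We combine fractional VCG payments with unbiased rounding, following Lavi and Swamy [13].

> **Algorithm 4: Auction Algorithm**
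> 1. Solve the relaxation of $\mathbb P$ at prices $b$, obtaining $(y,z)$.
> 2. Draw a faithful rounding $Y$ of $y$, and set $Z^t=[W-\sum_nY_n^t]^+$.
> 3. Pay provider $n$ the amount $\sum_tb_n^tY_n^t+V(\bar c\mathbf 1,b_{-n})-V(b)$.

### C. Cost and Economic Properties Analysis

**Theorem 2.** *For rational $y$, Algorithms 2 and 3 produce in polynomial time a faithful rounding with*

$$E[D(Y)]\le D(y)+O\!\left(m\log\Big(2+\frac{S(y)+\beta}{m}\Big)\right)\bar u .$$

*Proof.* See Appendix D. □

For participation quotas, this overhead depends on how much the fractional schedule moves, and not on its length.

**Theorem 3.** *Algorithm 4 surely satisfies all constraints of $\mathbb P$. Reporting the true cost vector maximizes each provider's expected utility, whatever the others bid. A truthful provider has nonnegative utility in every outcome. With truthful bids and the rounding of Theorem 1(i), the expected social cost is at most*

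$$V(c)+2m\bar u .$$

*With the rounding of Theorem 2, the mechanism runs in polynomial time. If, in addition, $\mathcal G$ consists of the rows and $u\equiv\bar u$, its expected social cost is at most $(1+\varepsilon)V(c)+O(N\log(1/\varepsilon))\,\bar u$ for every $\varepsilon\in(0,\frac12]$.*

*Proof.* See Appendix E. □

## V. Worst-Case Study

### A. Instance Settings

Fix $m\ge1$ and $L\ge2$. Take $N=m+1$, $u\equiv1$, and $W=Q^t=1$. The horizon consists of $m$ blocks of $L$ slots. One separator slot lies between consecutive blocks, and one lies at each end.

For $n\le m$, let $y_n^t=1/L$ in block $n$ and $y_n^t=0$ elsewhere. Let $y_N^t=1-\sum_{n\le m}y_n^t$. Each of the first $m$ rows has quota 1. Prices are 0 on the support of $y$ and $2m+1$ elsewhere. Finally, $v\equiv0$ and $e^t=2m+1$.

### B. Results

**Theorem 4.** *On this instance, every faithful rounding surely satisfies*

$$D(Y)\ge D(y)+2m(1-1/L),$$

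*and the optimum of $\mathbb P$ is at least $V(c)+2m(1-1/L)$. Hence the constants in Theorem 1(i), Theorem 1(ii), and the first cost bound of Theorem 3 are optimal.*

*Proof.* See Appendix F. □

## VI. Discussions

### A. Rounding without Lookahead

The mechanism of [1] is online, whereas ours sees the whole schedule. No online rounding can match Theorem 1.

**Proposition 1.** *Let $N=2$ and let $T$ be even. Consider an online unbiased rounding that hosts one model per slot, on schedules with column sums 1 and row sums $T/2$. Suppose it surely gives each provider at least $T/2-H$ wins. Then it makes at least $T/(4H+2)$ downloads on $y\equiv\frac12$, although $S(y)=1$.*

*Proof.* See Appendix F. □

### B. Buying without Hosting

The formulation of [1] also allows purchases $x\ge y$ that are not hosted. Prices, budgets, and quotas then apply to $x$. This changes the answer.

**Proposition 2.** *With unhosted purchases allowed, the linear relaxation can have additive gap at least $T/6-2$, even with four providers and all cost coefficients in $\{0,1\}$.*

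*Proof.* See Appendix F. □

## VII. Related Work

We group the earlier work by the quantities it controls.

**Rounding that Preserves Totals:** Gandhi et al. [2] preserve marginals, row sums, and column sums. Budish et al. [3] allow any two laminar families. Doerr et al. [4] and Gölz et al. [5] also preserve cumulative sums. Rohwedder et al. [14] preserve a linear cost.

These guarantees do not bound switching. Preserving all cumulative row sums in fact forces $\Omega(NT)$ downloads on $y\equiv\frac12$. Theorem 1 adds an optimal switching bound to the marginal and degree guarantees of [2]. It does not claim their negative correlation property.

**Rounding that Limits Switching:** Bansal et al. [6] round fractional caches online with a constant-factor increase in movement. Anari et al. [7] study couplings of fixed-size random sets that keep nearby marginals close. In mixed-integer control, Sager and Zeile [15] bound cumulative deviation under a switching budget, with one mode active at a time.

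These methods do not give each provider its exact total in every outcome.

**Splitting Measures:** Alon and West [9] bisect necklaces through the Borsuk–Ulam theorem. Stromquist and Woodall [10] treat unequal ratios, and Grandoni et al. [16] use their theorem to merge matchings under several budgets. Alon and Graur [12] halve a necklace with $m$ colors, each having at most $B$ beads, in polynomial time with $O(m\log B)$ cuts.

Necklace halving is the special case $N=2$, $y\equiv\frac12$ of our problem, with the color classes in the first row as quotas. There Lemma 2 gives the classical $m$ cuts, since each cut is two flips, and Theorem 2 gives the order of [12]. Removing the logarithm from Theorem 2 would therefore improve [12]. To our knowledge, Lemma 1 is new, as are the resulting bounds for arbitrarily many simultaneously hosted models.

## VIII. Conclusion

For a schedule known in advance, turning expected participation into sure participation costs two downloads per quota in the worst case, however long the horizon and however large the ensemble. Winning probabilities are unchanged, so truthfulness in expectation survives. Two questions remain open: the best constant in Theorem 1(iii), and whether $O(m)$ extra downloads can be achieved in polynomial time.

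## Appendix

### A. Proof of Lemma 1

Apply Fact 2 to the $2r$ functions

$$f_1,\dots,f_r,\quad(\gamma)',(\gamma^2)',\dots,(\gamma^r)' .$$

This gives $s$ with at most $2r$ sign changes and $\int sf_i=0$ for all $i$.

Identify $0$ with $\ell$. On the resulting circle, the number of sign changes is even and at most $2r+1$. So it equals $2\rho$ for some $\rho\le r$. Let $p_1,\dots,p_\rho$ be the values of $\gamma$ where $s$ jumps up, and $p'_1,\dots,p'_\rho$ those where it jumps down.

Let $\Phi$ be continuous and piecewise $C^1$. Since $\gamma$ is closed and $s=2\cdot\mathbf 1_{\{s=1\}}-1$,

$$\int s\,(\Phi\circ\gamma)'=2\sum_{i=1}^{\rho}\big(\Phi(p'_i)-\Phi(p_i)\big). \tag{2}$$

For $\Phi(\tau)=\tau^k$ with $1\le k\le r$, the left side vanishes by the choice of $s$. So the two lists have the same first $\rho$ power sums. By Newton's identities, $\prod_i(X-p_i)=\prod_i(X-p'_i)$, and the lists are equal as multisets. Hence (2) vanishes for every $\Phi$.

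Let $h(\tau)$ be the sum in (1), which is a compactly supported step function. Because $|\gamma'|=1$, a change of variables turns the left side of (2) into $\int\Phi'(\tau)h(\tau)\,d\tau$. Choosing $\Phi'=h$ gives $\int h^2=0$, which proves (1). □

### B. Proof of Lemma 2

Assume $O\ne\emptyset$.

**Step I: Building the curve.** Add a dummy row, with one cell in each column that meets $O$ in an odd number of cells. Call the enlarged set $O^+$. Dummy cells belong to no quota.

Regard each run of $O^+$ as an edge joining its two end times in $\{0,\dots,T\}$. The degree of vertex $t$ has the parity of the total number of cells of $O^+$ in columns $t$ and $t+1$, where columns $0$ and $T+1$ are empty. This is even, so the runs decompose into closed trails.

Translate the trails along the real line so that the rightmost point of each is the leftmost point of the next. These points are vertices, so the translated trails form a connected multigraph with even degrees. Traverse an Euler tour at unit speed, and let $\gamma(\theta)$ be the position on the line. Each run corresponds to one parameter interval, on which $\gamma'$ is constant.

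**Step II: Signing in continuous time.** For $G\in\mathcal G$, let $f_G(\theta)=\gamma'(\theta)$ when $\theta$ lies in a cell of $G$, and $f_G(\theta)=0$ otherwise. Apply Lemma 1, and regard $\tilde\sigma=s\gamma'$ as a $\pm1$-valued function on the original runs. It has three properties.

1. It has at most $2m$ sign changes inside runs.
2. Its integral over $G\cap O$ is zero for each $G\in\mathcal G$.
3. At almost every time, its values over all rows sum to zero.

For property 3, note that all but finitely many heights lie in at most one translated trail. Thus (1) holds for each trail separately. Translate the trails back and add.

**Step III: Returning to cells.** Let $\bar\sigma$ be the average of $\tilde\sigma$ on each cell. Let $A$ be a set $G\cap O$ with $G\in\mathcal G$, or a column of $O^+$. By properties 2 and 3, the vector $(1+\bar\sigma)/2$ has sum $|A|/2$ on $A$.

Apply Fact 1 to this vector and these two families. Take any outcome $\Xi$ and put $\sigma=2\Xi-1$ on $O^+$. Then $|\sigma(A)|\le1$, and $\sigma(A)=0$ when $|A|$ is even. Deleting the dummy row therefore leaves a balanced signing of $O$.

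A cell on which $\tilde\sigma$ is constant keeps its sign. In any other cell, $\tilde\sigma$ takes both signs. So along each run, the values of $\sigma$ are values of $\tilde\sigma$ sampled at increasing times. Sampling cannot increase the number of sign changes, so $\sigma$ has at most $2m$ flips.

**Step IV: The variants.** For (a), there are no dummy cells. Omit one quota in Step II. By property 3, the total integral of $\tilde\sigma$ is zero, so property 2 holds for the omitted quota too. Step III then applies to all $m$ quotas.

For (b), add the function $a\gamma'$ in Step II, with $a=0$ on dummy cells. Then $\langle a,\bar\sigma\rangle=0$, and there are at most $2m+2$ sign changes. Thus $\sigma$ and $\bar\sigma$ differ in at most $2m+2$ cells, by at most 2 in each. Hence $|\langle a,\sigma\rangle|\le4(m+1)\bar u$. □

### C. Proofs of Theorem 1 and Corollary 1

**Step I: Faithfulness.** At digit $j\ge1$, write $k=2^jy^{(j)}$. The matrices $k\pm\sigma$ have even entries, so $2^{j-1}y^{(j-1)}$ is integral.

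Let $A$ be a single cell, a column, or a quota set. Then $\sigma(A)\equiv k(A)\pmod2$ and $|\sigma(A)|\le1$. So an even sum $k(A)$ does not move, and an odd one moves to an adjacent even integer. The numbers $2^j\lfloor y(A)\rfloor$ and $2^j\lceil y(A)\rceil$ are even, so the sum stays between them. The initial rounding respects the same bounds. Every step is unbiased, and hence $Y$ is faithful.

**Step II: The cost of one digit.** Suppose $\sigma$ has $F_j$ flips. For a cell $(n,t)$, put

$$\delta=k_n^t-k_n^{t-1},\qquad d=\sigma_n^t-\sigma_n^{t-1},$$

with $k_n^0=\sigma_n^0=0$. We have $d\equiv\delta\pmod2$ and $|d|\le2$. So $|d|\le|\delta|$ unless $\delta=0$ and the cell is a flip. When $|d|\le|\delta|$,

$$[\delta\pm d]^+=[\delta]^+\pm d\,\mathbf 1[\delta>0].$$

In the exceptional case, the right side is zero, while the left side is 2 for one sign and 0 for the other. Define

$$a_n^t=u_n^t\,\mathbf 1[k_n^t>k_n^{t-1}]-u_n^{t+1}\,\mathbf 1[k_n^{t+1}>k_n^t]\in[-\bar u,\bar u],$$

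omitting the second term when $t=T$. Summing over cells with weights $u_n^t$ gives

$$D(k\pm\sigma)=D(k)\pm\langle a,\sigma\rangle+\omega^\pm,\qquad\omega^\pm\ge0,\quad\omega^++\omega^-\le2\bar uF_j. \tag{3}$$

Since $D$ is positively homogeneous, digit $j$ raises $D$ by at most $2^{-j}\bar uF_j$ on average over the coin.

**Step III: Summing the digits.** The initial rounding changes each entry by at most $2^{-J}$. So it raises $D$ by at most $2NT\,2^{-J}\bar u$. For every $0\le i\le J$, we obtain

$$E[D(y^{(i)})]\le D(y)+\bar u\Big(2NT\,2^{-J}+\sum_{j=1}^J2^{-j}E[F_j]\Big). \tag{4}$$

For (i), Lemma 2 gives $F_j\le2m$.

For (ii), integer column sums never change. So each column of $k$ has an even number of odd entries, and Lemma 2(a) gives $F_j\le2m-2$.

For (iii), use Lemma 2(b) with the matrix $a$ above, which depends only on $k$ and $u$. By (3), digit $j$ then raises $D$ by at most $2^{-j}\cdot8(m+1)\bar u$ under either sign.

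Now let $J\to\infty$. The laws of $Y$ lie in a finite-dimensional simplex, so a subsequence converges. Faithfulness and the expectation bounds pass to the limit. So does (iii), because a matrix with positive limiting probability has positive probability for arbitrarily large $J$. □

**Proof of Corollary 1.** In each row, take as quota sets the whole row and, for each $i\ge1$, the shortest prefix of mass at least $iH$, when it exists. This family is laminar and has at most $N+\|y\|_1/H$ members. Apply Theorem 1(i).

Count the empty prefix as checkpoint $0$. Between checkpoint $i$ and the next checkpoint or the end of the row, the prefix sums of both $y$ and $Y$ lie in $[iH,(i+1)H+1]$. This gives the deviation bound.

For necessity, take $y\equiv\frac12$. A row with deviation at most $H+1$ cannot be constant for more than $4(H+1)$ slots. For $T\gg H$, this forces $\Omega(NT/H)$ downloads, while $S(y)=N/2$. □

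### D. Proof of Theorem 2

Logarithms are to base 2. Suppose Algorithm 3 starts with $R\ge2$ segments. The closed trails exist by Appendix B, Step I.

**Step I: Splitting a loop.** Let a loop have $r\ge4$ segments. Parametrize it by $\mathbb R/r\mathbb Z$, linearly with one unit per segment, and let $\tau(\theta)$ be the time at $\theta$. The piecewise linear function $\tau(\theta+r/2)-\tau(\theta)$ is negated by a shift of $r/2$. It therefore has a zero, which we find by scanning its pieces.

If the common time at this zero is not an integer, both points are interior to their segments. In that case, slide both within their segments to the preceding integer time.

Cut at the two points. Each of the two arcs contains a full segment and starts and ends at the same time, so it is a loop. The two loops have at most $r+2$ segments in total. Each has $r'\le\lceil r/2\rceil+1$ segments, so

$$r'-3\le(r-3)/2. \tag{5}$$

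If $r=3$, the three corner times are distinct. Cut at the middle corner and at the same time in the longest segment. This gives two loops of two segments.

Giving both new loops the old coefficient preserves $\sum\lambda_\Lambda g(\Lambda)=0$. Initially $\lambda=0$ is feasible, so the polytope in Step 2 of the algorithm is never empty. Its data are integers of polynomial size. A vertex has at most $m$ coordinates in $(-1,1)$, so at most $m$ loops are live before each split.

**Step II: Counting splits.** The sum of $r-2$ over all loops never increases, and its terms are nonnegative. It is thus at most $R$.

For $0\le i\le\log R$, let phase $i$ consist of the splits of loops with

$$R2^{-i-1}<r-3\le R2^{-i}.$$

The phases occur in order, since a largest live loop is always split. When phase $i$ begins, at most $\min\{m,2^{i+1}\}$ live loops lie in this range. By (5), their children lie below it. After these phases, at most $m$ splits with $r=3$ remain. The total number of splits is therefore

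$$X\le m+\sum_{0\le i\le\log R}\min\{m,2^{i+1}\}=O\big(m\log(2+R/m)\big).$$

**Step III: Producing the signing.** On a frozen loop, let $\tilde\sigma$ be the direction times $\lambda_\Lambda$.

A remaining live loop consists of two opposite segments over the same time interval. Multiply their directions by $+1$ on the first $(1+\lambda_\Lambda)/2$ fraction of that interval, and by $-1$ on the rest. Quota membership is constant on each segment, so this loop contributes exactly $\lambda_\Lambda g(\Lambda)$ to the quota integrals.

Thus $\tilde\sigma$ has properties 2 and 3 of Appendix B. Each run began inside one loop, with one direction. So sign changes inside runs occur only at cut points, of which there are at most $2X+2m$. Step III of Appendix B now gives, in polynomial time, a balanced signing with $O(m\log(2+R/m))$ flips.

**Step IV: Summing the digits.** At digit $j$, pad each row of $k=2^jy^{(j)}$ with a zero at both ends. The total absolute variation of the rows is then $2S(k)$. Each run of odd cells has a nonzero change at both ends, so there are at most $S(k)$ runs.

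The dummy runs have distinct end times, and each is an end time of a real run. So there are at most $S(k)$ dummy runs. Hence

$$R\le2^{j+1}S(y^{(j)})+\beta .$$

Choose $J=\lceil\log(2NT)\rceil$, and define $\eta$ and $\zeta$ by

$$m\eta=1+\sum_j2^{-j}E[F_j],\qquad m\zeta=S(y)+\beta .$$

By (4), $E[D(Y)]\le D(y)+m\eta\bar u$. The algorithm does not use the weights $u$, so (4) with unit weights also gives $E[S(y^{(j)})]\le S(y)+m\eta$. Jensen's inequality yields

$$E[F_j]=O\big(m\,(j+\log(2+\zeta+\eta))\big).$$

Summing over $j$, for absolute constants $C$ and $C'$,

$$\eta\le C\log(2+\zeta+\eta)\le C\log(2+\zeta)+C\log(1+\eta)\le C\log(2+\zeta)+\eta/2+C' .$$

Thus $\eta=O(\log(2+\zeta))$. □

### E. Proof of Theorem 3

**Step I: Feasibility and cost.** Faithfulness preserves the integer budgets and quotas. It also preserves $\sum_nY_n^t\ge W-1$, so $Z^t\in\{0,1\}$.

The function $w\mapsto[W-w]^+$ is affine between consecutive integers. Hence $E[Z^t]=[W-\sum_ny_n^t]^+\le z^t$. The other linear costs are preserved in expectation, so Theorem 1(i) gives the first cost bound.

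For row quotas, $\beta=0$ and $m=N$. If $u\equiv\bar u$, then $\bar uS(y)\le V(c)$. For any constant $C$, we have $CN\log(2+S/N)\le\varepsilon S+O(N\log(1/\varepsilon))$. Theorem 2 now gives the second bound.

**Step II: Incentives.** Let $\Gamma(c;y,z)$ be the relaxed objective at prices $c$, and let $(y,z)$ be the solution chosen at bids $b$. Since $E[Y]=y$, a provider with true costs $c_n$ has expected utility

$$V(\bar c\mathbf 1,b_{-n})-\Gamma\big((c_n,b_{-n});y,z\big).$$

The first term and the feasible region do not depend on $b_n$. Bidding $b_n=c_n$ makes $(y,z)$ minimize the subtracted term, so it is optimal.

Under this bid, the realized utility is $V(\bar c\mathbf 1,b_{-n})-V(c_n,b_{-n})$. This is nonnegative because $V$ is nondecreasing in the prices. □

### F. Proofs of Theorem 4 and Propositions 1 and 2

**Theorem 4.** The fractional schedule pays 1 in the first slot, and $1/L$ on entering and on leaving each block. So $V(c)\le D(y)=1+2m/L$.

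Consider an integral schedule supported on the support of $y$, with column sums 1, that meets the quotas. It downloads each of the first $m$ models. It hosts model $N$ in every separator and drops it somewhere in every block, so it downloads model $N$ at least $m+1$ times. Its download cost is at least $2m+1$.

This covers every outcome of a faithful rounding. Any other feasible solution of $\mathbb P$ pays $2m+1$ for a cell outside the support or for the service's own model. Both inequalities follow, and letting $L\to\infty$ proves optimality.

For Theorem 1(ii), use all $N$ rows as quota sets. Its bound is then $2N-2$, and the lower bound above tends to $2(N-1)$. □

**Proposition 1.** For $0\le i\le T/2$, let input $i$ consist of $2i$ columns $(\frac12,\frac12)$, then $T/2-i$ columns $(1,0)$, then $T/2-i$ columns $(0,1)$. Unbiasedness forces the integral columns. So on input $i$, each provider surely has at least $i-H$ wins after slot $2i$.

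The rounding is online, so the same holds on the constant input $y\equiv\frac12$, for every $i$. There the two win counts differ by at most $2H$ at even times, and by at most $2H+1$ at all times. No model can then be hosted for more than $4H+2$ consecutive slots. □

**Proposition 2.** Take $N=4$, $W=2$, $Q^t=3$, $u\equiv e\equiv1$, $v\equiv0$, and $T$ divisible by 12. Each provider has a purchase quota of $3T/4$. Let $P_t$ cycle through the six pairs of providers. In slot $t$, the price is 0 on $P_t$ and 1 elsewhere.

Set $y\equiv\frac12$ and $z\equiv0$, with $x_n^t=1$ on $P_t$ and $x_n^t=\frac12$ elsewhere. This is feasible for the relaxation and costs $T+2$.

Integral solutions exist: rotate the one provider that is not bought. The quotas force every such solution to buy three models per slot, which costs at least 1 per slot.

Consider a cycle of six slots with no download and no use of the service's own model. Some pair $P$ is hosted, and therefore bought, throughout the cycle. In the slot where $P_t$ is the complement of $P$, the purchases cost 2. So every cycle costs at least 7, and the total is at least $7T/6$. □
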